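# Approximating the metric quadratic selective travelling salesman problem: algorithms below $\sqrt n$ and low-degree barriers above $n^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Quadratic Selective Travelling Salesman Problem (QSTSP), a cycle through at most $b$ of $n$ nodes earns a reward for each node and each pair of nodes that it visits. Without travel costs this is the cardinality constrained quadratic knapsack problem, which can be approximated within $O(n^{1/4+\varepsilon})$. We ask how much harder travel makes it, when rewards are nonnegative and costs obey the triangle inequality.

For the version with a cost budget we give a randomized polynomial-time $O(n^{2/5+\varepsilon})$-approximation that respects both constraints, even for asymmetric costs. For symmetric costs the ratio improves to $\tilde O(n^{1/3})$ if the budget may be exceeded by a factor $1+\varepsilon$. Both ratios extend to the objective "reward minus cost" when applied to the reward term only. In the other direction, we construct random instances on tree metrics in which polynomials of degree $n^{\eta}$, for some $\eta=\eta(\varepsilon)>0$, cannot detect gaps of $n^{2/7-\varepsilon}$ and $n^{3/11-\varepsilon}$ for the two objectives. The same construction gives a low-degree barrier of $n^{2/11-\varepsilon}$ for Steiner $k$-forest.

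**Keywords** Quadratic selective travelling salesman · Quadratic knapsack · Orienteering · Approximation algorithms · Low-degree polynomials

## 1. Introduction

In the orienteering problem, a route of limited length collects a reward at each node that it visits. In a telecommunication ring, revenue comes from traffic between nodes, so a reward is earned for each *pair* of visited nodes. This gives the QSTSP. Gendreau et al. (1995) developed heuristics for a version with a budget on the ring cost. Stidsen and Thomadsen (2005) met a version with a bound on the number of nodes when designing hierarchical ring networks. Mak and Thomadsen (2006) found several classes of facets for the latter, with a view to obtaining good bounds quickly.

Mak and Thomadsen view the QSTSP as the interaction of a circuit problem and a cardinality constrained quadratic knapsack problem (QKP). Algorithms are known for each part. Orienteering has a polylogarithmic approximation even in directed graphs (Chekuri et al., 2012). The QKP with nonnegative rewards is the weighted densest $b$-subgraph problem, which has an $O(n^{1/4+\varepsilon})$-approximation (Bhaskara et al., 2010). Our question is how much is lost when the two parts are combined.

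The closest earlier work concerns Steiner $k$-forest, in which $k$ out of a given set of pairs must be connected at least cost. Gupta et al. (2010) obtained the ratio $O(\sqrt n)$. This was recently improved to $n^{0.3+\varepsilon}$ by Chlamtáč (2026) and to $\tilde O(n^{1/4})$ by Zhao and Xiao (2026). Cutting such a forest down to a budget squares the ratio, because both nodes of a pair must be retained. The best bound that we can extract from this work is therefore $\tilde O(\sqrt n)$, for symmetric costs and a relaxed budget. We know of no earlier ratio below $\sqrt n$ for the QSTSP.

We prove three results. The algorithms are randomized and assume nonnegative rewards and the triangle inequality.

1. For symmetric costs, the ratio $\tilde O(n^{1/3})$ is attainable if the budget may be exceeded by a factor $1+\varepsilon$ (Theorem 4.1).
2. For possibly asymmetric costs, the ratio $O(n^{2/5+\varepsilon})$ is attainable with no constraint violated (Theorem 5.1). Corollary 5.1 carries both results over to the profit objective of Mak and Thomadsen, with the ratio applied to the reward term.
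3. On tree metrics, low-degree polynomials cannot detect a gap of $n^{2/7-\varepsilon}$ for the budgeted problem, or of $n^{3/11-\varepsilon}$ for the profit objective (Theorem 6.1).

Both exponents in the third result exceed $1/4$. Thus the combined problem has a low-degree barrier beyond the ratio attained for either of its parts. For Steiner $k$-forest we obtain the exponent $2/11$. This exceeds the exponent $3-2\sqrt2<0.172$ attained for its special case, smallest $m$-edge subgraph (Chlamtáč et al., 2012).

Low-degree bounds are a standard form of evidence for the hardness of planted problems (Hopkins, 2018), including dense subgraph problems (Dhawan et al., 2025). They are not NP-hardness proofs, and they do not exclude every efficient algorithm (Holmgren and Wein, 2021).

We use several earlier ideas. Section 3 adapts the degree and neighbourhood arguments of Feige et al. (2001) and Charikar et al. (2011) to families given by oracles. Grouping pairs along a hierarchical decomposition goes back to Charikar and Raghavachari (1998), and Zhao and Xiao (2026) also work on such decompositions. Section 5 uses the excess argument of Bansal et al. (2004) and the product metric of Gupta et al. (2010). Its concatenation step is modelled on the layered rounding of Bamas et al. (2025).

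Section 2 sets up the model, and Section 3 treats the knapsack part. Sections 4 and 5 give the two algorithms. Section 6 proves the barriers, and Section 7 concludes.

## 2. The model and preliminaries

Let $V$ be a set of $n$ nodes. The costs $c(i,j)$ are nonnegative integers satisfying the triangle inequality, with $c(i,i)=0$. They are symmetric only where we say so. The node rewards $r_i$ and pair rewards $w_{ij}$ are nonnegative, and $3\le b\le n$.

As in Mak and Thomadsen (2006), a *cycle* is empty or has at least three nodes. It is *admissible* if it has at most $b$ nodes. Its cost is $c(C)$, and its reward is
$$R(C)=\sum_{i\in C}r_i+\sum_{\{i,j\}\subseteq C}w_{ij},$$
where the second sum is over all pairs of distinct visited nodes.

The *QSTSP* asks for an admissible cycle of maximum profit $R(C)-c(C)$. The *budgeted QSTSP* asks for an admissible cycle of maximum reward subject to $c(C)\le L$. We denote the latter optimum by $\mathrm{OPT}$.

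It is NP-hard to decide whether positive profit is possible. Indeed, let $w$ be the adjacency matrix of a graph, let $r=0$, and let all distinct nodes be at distance $(b-1)/2-1/(2b)$, before scaling to integers. Then positive profit is equivalent to the existence of a $b$-clique. For this reason our profit guarantees scale only the reward term.

Throughout, $\varepsilon\in(0,1]$ is fixed, and $\tilde O$ hides a fixed power of $\log n$. A walk *spans* an edge of a graph if it visits both ends of that edge. We use two known results.

**Fact 1** (Chekuri et al., 2012). *Consider $N$ points with possibly asymmetric costs obeying the triangle inequality, nonnegative prizes, endpoints $s,t$, and a budget. In polynomial time one can find an $s$–$t$ walk within the budget that collects an $\Omega(1/\log^2N)$ fraction of the optimal prize.*

General prizes reduce to unit prizes by scaling and replicating points.

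**Fact 2** (Bartal, 1996). *Given a symmetric metric $d$ on at most $n$ points and $\Delta>0$, one can sample in polynomial time a partition into clusters of diameter at most $\Delta$ that separates any $x,x'$ with probability $O(\log n)\,d(x,x')/\Delta$.*

**Proposition 2.1.** *Let $L'\ge L$. Suppose that, for every graph $H$ on $V$ with loops allowed, we can find a closed walk of cost at most $L'$ through $O(b)$ nodes that spans, in expectation, at least $1/\gamma$ times as many edges of $H$ as any admissible cycle of cost at most $L$. Then we can find an admissible cycle of cost at most $L'$ and expected reward at least $\mathrm{OPT}/O(\gamma\log n)$.*

**Proof:** Delete the reward of every node or pair that lies on no triangle of cost at most $L$. By the triangle inequality, this does not change $\mathrm{OPT}$.

Regard node rewards as rewards on loops, and group the positive rewards into classes $[2^i,2^{i+1})$. In an optimal cycle, the terms smaller than $1/(2n^2)$ times its largest term contribute at most half of its reward. Hence one class contributes $\mathrm{OPT}/O(\log n)$. We try each class as $H$.

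If the resulting walk has more than $b$ nodes, keep a uniformly random set of $b$ of them. Every pair survives with constant probability, and shortcutting does not increase the cost. If fewer than three nodes remain, return a triangle of cost at most $L$ containing their most valuable node or pair, or the empty cycle if they have no reward. This loses a factor of at most three. □

## 3. Results for the quadratic knapsack part

In this section the routing constraints are hidden in oracles. Let $X$ and $Y$ have at most $n$ elements each. Let $\mathcal A\subseteq2^X$ and $\mathcal B\subseteq2^Y$ contain all singletons and be closed under taking subsets. Each family has an *$\alpha$-oracle*: given nonnegative weights, it returns a member with at least $1/\alpha$ of the maximum weight. Put $\beta=\alpha(1+\ln n)$.

A *ranking* of $X$ is an ordered partition into nonempty sets $X_1,X_2,\ldots\in\mathcal A$. We write $\rho(x)=i$ for $x\in X_i$.

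**Proposition 3.1.** *Given weights $a\ge0$ on $X$, one can compute a ranking such that*
$$\sum_{x\in S}a_x\rho(x)\le\beta\,a(X)\qquad\text{for all }S\in\mathcal A.\tag{1}$$

**Proof:** Obtain $X_i$ by applying the oracle to the elements not yet chosen. When only elements of weight zero remain, append them as singletons.

Let $u_i$ be the weight of $S\setminus(X_1\cup\dots\cup X_{i-1})$. The sequence $u_i$ is nonincreasing and $u_i\le\alpha\,a(X_i)$. Hence $i\,u_i\le\alpha\,a(X)$. The left side of (1) equals $\sum_{i\le n}u_i$, and (1) follows. □

Given a bipartite graph on $X\times Y$, let $e(S,T)$ be the number of its edges in $S\times T$.

**Theorem 3.1.** *With polynomially many operations and oracle calls, one can find $S\in\mathcal A$ and $T\in\mathcal B$ with the following property. For all $S^*\in\mathcal A$ and $T^*\in\mathcal B$ with $M=e(S^*,T^*)>0$,*
$$e(S,T)\ge\frac{M^{3/2}}{\beta^2\sqrt{n|T^*|}}\tag{2}$$
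*and*
$$e(S,T)\ge\frac{M^{4/3}}{4\beta^2n^{2/3}}.\tag{3}$$

**Proof:** Use Proposition 3.1 to compute rankings $\rho$ of $X$ and $\sigma$ of $Y$ for unit weights. For each $y\in Y$, also compute a ranking $\rho_y$ of $X$ for the weights that equal $1/\rho(x)$ on the neighbourhood $N(y)$ and zero elsewhere. Let $D_y$ be the sum of these weights.

For every part of every ranking, ask the oracle on the other side to maximize the number of edges to that part. Return the best pair found, and let $W$ be its value.

Put $d_x=e(\{x\},T^*)$. Every part $X_i$ of a computed ranking of $X$ satisfies $e(X_i,T^*)\le\alpha W$. Dividing by $i$ and summing gives
$$\sum_{x\in X}\frac{d_x}{\rho'(x)}\le\beta W\qquad\text{for }\rho'=\rho\text{ and for every }\rho'=\rho_y.\tag{4}$$
For $\rho'=\rho$ this says that $\sum_{y\in T^*}D_y\le\beta W$. For each $y$, the Cauchy–Schwarz inequality together with (1) and (4) gives
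$$\sum_{x\in S^*\cap N(y)}\sqrt{\frac{d_x}{\rho(x)}}\le\Big(\sum_{x\in S^*\cap N(y)}\frac{\rho_y(x)}{\rho(x)}\Big)^{1/2}\Big(\sum_{x\in X}\frac{d_x}{\rho_y(x)}\Big)^{1/2}\le\beta\sqrt{D_yW}.$$
Summing over $y\in T^*$ and using Cauchy–Schwarz again, we obtain
$$\Sigma:=\sum_{x\in S^*}d_x^{3/2}\rho(x)^{-1/2}\le\beta^{3/2}|T^*|^{1/2}W.$$
By Hölder's inequality and (1),
$$M=\sum_{x\in S^*}d_x\le\Sigma^{2/3}\Big(\sum_{x\in S^*}\rho(x)\Big)^{1/3}\le\Sigma^{2/3}(\beta n)^{1/3}.$$
This proves (2).

For (3), put $d_y=e(S^*,\{y\})$ and $\theta=M^{2/3}n^{-1/3}$. If the elements of $T^*$ with $d_y>\theta$ carry at least $M/2$ edges, apply (2) to this subset of $T^*$. It gives $W\ge M\sqrt\theta/(2\beta^2\sqrt n)$, which implies (3).

Otherwise $\sum_{y\in T^*}\sqrt{d_y}\ge M/(2\sqrt\theta)$. The analogues of (1) and (4) for $\sigma$ then give
$$\frac{M^2}{4\theta}\le\Big(\sum_{y\in T^*}\frac{d_y}{\sigma(y)}\Big)\Big(\sum_{y\in T^*}\sigma(y)\Big)\le\beta^2nW,$$
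which is (3). □

## 4. Approximation results for symmetric costs

Bound (2) is good when the optimal solution has large average degree $M/|T^*|$. We arrange this by merging nearby edges into bundles.

**Proposition 4.1.** *Let $X$ and $Y$ be symmetric metric spaces with at most $n$ points each, and consider a bipartite graph on $X\times Y$. Suppose that some $S^*\subseteq X$ and $T^*\subseteq Y$, each lying on a path of length at most $2$, have $e(S^*,T^*)=M$. A randomized polynomial-time algorithm finds $S$ and $T$, each on a path of length at most $2$, such that $e(S,T)\ge M/\tilde O(n^{1/3})$ with probability at least $1/2$.*

**Proof:** Guess $M$ and put $\lambda=M/n^{1/3}$. If $\lambda\le1$, a single edge suffices, so assume $\lambda>1$.

The points of a tree of length $\ell$ can be divided among at most $\ell+1$ paths of length at most $2$, by doubling the tree and cutting the resulting tour. Doing this on both sides and keeping the best pair of paths loses a factor of at most $(\ell+1)^2$. It is therefore enough to find $\lambda/\tilde O(1)$ edges whose ends on each side lie on a tree of length $\tilde O(1)$.

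*Partitions.* Put $J=\lceil\log_2\lambda\rceil$ and $\Delta_j=2^j/\lambda$ for $0\le j\le J$. Thus $\Delta_j<1$ for $j<J$, and $\Delta_J<2$. On each side, apply Fact 2 at every scale $\Delta_j$. Let the level-$j$ partition be the common refinement of the partitions sampled at scales $\Delta_j,\ldots,\Delta_J$.

These partitions are nested. At level $j$, two points at distance $d$ are separated with probability $O(\log n)\,d/\Delta_j$. Hence $S^*$ and $T^*$ each meet $O(\log n)/\Delta_j$ clusters in expectation. By Markov's inequality there is $\Gamma=O(\log^2n)$ such that, with probability at least $1/2$, each of them meets at most $\Gamma/\Delta_j$ clusters at every level $j<J$. Assume that this happens.

*Bundles.* A level-$j$ *cell* is the product of a level-$j$ cluster of $X$ and a level-$j$ cluster of $Y$. Every edge is a level-$0$ bundle. For $j=0,\ldots,J-1$, pair up the level-$j$ bundles within each level-$j$ cell, leaving at most one unpaired. The union of each pair is a level-$(j+1)$ bundle. The cells that contain an unpaired bundle form the edges of a simple bipartite graph $H_j$ on the level-$j$ clusters.

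A level-$j$ bundle has $2^j$ edges. Its ends on either side lie on a tree of length at most $j\Delta_j/2$. This follows by induction, since two paired bundles can be joined at cost $\Delta_j$ on each side. If a level-$J$ bundle exists, it has at least $\lambda$ edges and trees of length at most $J$, and we are done.

*The contracted graph.* Otherwise the unpaired bundles partition all edges. For some $j<J$, which we guess, those of level $j$ contain at least $M/J$ edges of $S^*\times T^*$. So the clusters met by $S^*$ and by $T^*$ are joined by at least
$$\frac{M}{J2^j}=\frac{n^{1/3}}{J\Delta_j}$$
edges of $H_j$.

Choose a representative point in each cluster. On each side, consider the family of sets of clusters whose representatives lie on a path of length at most $2+2\Gamma$. Fact 1, applied to all pairs of endpoints, gives $O(\log^2n)$-oracles for these families. The clusters met by $S^*$ form a member, since each of their at most $\Gamma/\Delta_j$ representatives costs a detour of at most $2\Delta_j$. The same holds for $T^*$.

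By (2), we find two members joined by at least
$$\frac{(n^{1/3}/(J\Delta_j))^{3/2}}{\beta^2\sqrt{n\Gamma/\Delta_j}}=\frac{1}{\Delta_j\,\beta^2J^{3/2}\Gamma^{1/2}}$$
edges of $H_j$. If there are more than $\lceil1/\Delta_j\rceil$ such edges, keep only that many. Each stands for $2^j=\lambda\Delta_j$ original edges, so we obtain $\lambda/\tilde O(1)$ original edges. Attaching the trees of their bundles to the representatives costs at most $(2/\Delta_j)(\Delta_j+j\Delta_j/2)=O(\log n)$ on each side, as required. □

**Theorem 4.1.** *For the budgeted QSTSP with symmetric metric costs and nonnegative rewards, a randomized polynomial-time algorithm finds an admissible cycle of cost at most $(1+\varepsilon)L$ and expected reward at least $\mathrm{OPT}/\tilde O(n^{1/3})$.*

**Proof:** We apply Proposition 2.1. Since costs are integers, a budget of $0$ may be replaced by $1/4$, so assume $L>0$. Let $C^*$ be an admissible cycle of cost at most $L$, and put $\Lambda=\varepsilon L/8$.

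Divide the nodes of $C^*$ among $O(1/\varepsilon)$ subpaths of cost at most $\Lambda$. Two of them, $S^*$ and $T^*$, possibly equal, are joined by an $\Omega(\varepsilon^2)$ fraction of the edges of $H$ that $C^*$ spans. Guess $u\in S^*$ and $v\in T^*$. Only pairs with $c(u,v)\le L/2$ need be tried.

Let $X$ and $Y$ be disjoint copies of the balls of radius $\Lambda$ about $u$ and $v$. Join $x\in X$ to $y\in Y$ when $\{x,y\}$ is an edge or loop of $H$. Each edge of $H$ is represented at most twice. Give distinct points on the same side the distance $c(x,x')/\Lambda+1/b$. Then $S^*$ and $T^*$ lie on paths of length at most $2$, and Proposition 4.1 applies.

Each returned path has cost at most $2\Lambda$ and at most $2b+1$ nodes. Two links, each of cost at most $L/2+2\Lambda$, join the paths into a closed walk. Its cost is at most $L+8\Lambda=(1+\varepsilon)L$. □

## 5. Approximation results for a hard budget

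The detours of Section 4 are not affordable when the budget must be met exactly, and Fact 2 needs symmetry. We now work without either.

A walk may stay at a node for a step, at no cost. The *excess* of an $s$–$t$ walk $P$ is $c(P)-c(s,t)$. Fix the graph $H$ of Proposition 2.1 and an integer $\kappa\ge1$. A *block* is a walk with $2\kappa$ steps, and its *halves* consist of its first and last $\kappa$ steps. For a concatenation $P$ of blocks, let $F(P)$ be the set of edges of $H$ that have one end on each half of some block of $P$.

**Proposition 5.1.** *There are $\gamma_0=\tilde O(n^{2/5})$, with $\gamma_0\ge1$, and a polynomial-time algorithm with the following properties. Given $s,t\in V$, $H'\subseteq H$ and an integer $m\ge0$, it either fails or returns an $s$–$t$ walk with at most $24\kappa$ steps that spans at least $m/\gamma_0$ edges of $H'$. If an $s$–$t$ block $P$ has $|F(P)\cap H'|\ge m$, then the algorithm does not fail, and its walk costs at most $c(P)$.*

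**Proof:** For $m=0$, return the single step from $s$ to $t$. Otherwise we generate polynomially many walks with at most $24\kappa$ steps, and return the cheapest one that spans $m/\gamma_0$ edges. Given $P$, we show that one such candidate costs at most $c(P)$.

*Creating slack.* Choose $m$ edges of $F(P)\cap H'$. For each, fix a position of one end on the first half and of the other end on the second half.

Cut the first half at quantiles of these positions into eight consecutive subwalks, each containing the positions of at least $m/8$ edges. Consecutive subwalks share an endpoint, and a subwalk may be a single position. Let $P_1$ be the subwalk of least excess. Treat the second half in the same way, using only the edges with a position on $P_1$, and obtain $P_2$. At least $m'=m/64$ edges join $P_1$ to $P_2$.

Let $P_i$ have endpoints $s_i,t_i$ and excess $e_i$. The *skeleton* is the walk of 16 steps through the cut points. It costs at most $c(P)-8e_1-8e_2$. Thus we may replace its steps $s_it_i$ by any walks of excess at most $8e_i$ without exceeding $c(P)$.

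Guess the skeleton, the two steps, and powers of two $\hat e_i$ with $e_i\le\hat e_i<2e_i$. If $e_i=0$, take $\hat e_i=1/8$. For distinct nodes define
$$c_i(x,x')=\frac{c(x,x')}{\hat e_i}+\frac1\kappa,\qquad\text{and put}\qquad L_i=\frac{c(s_i,t_i)}{\hat e_i}+2.$$
Then $c_i(P_i)\le L_i$, and every $s_i$–$t_i$ walk has $c_i$-cost at least $L_i-2$.

A walk of $c_i$-cost at most $L_i+2$ has at most $4\kappa$ nonstationary steps and excess at most $4\hat e_i$. Its excess is therefore at most $8e_i$, by integrality when $e_i=0$. So it suffices to find two such walks joined by many edges. We use two methods.

*First method.* Apply Theorem 3.1 to the two families of node sets that lie on $s_i$–$t_i$ walks of $c_i$-cost at most $L_i$. Nodes on no such walk are discarded, and Fact 1 supplies the oracles. By (3), we obtain $(m')^{4/3}/\tilde O(n^{2/3})$ edges.

*Second method.* Sort the edges joining $P_1$ to $P_2$ by their positions on $P_1$. By the theorem of Erdős and Szekeres (1935), at least $\sqrt{m'}$ of them have nondecreasing positions on $P_2$, or at least $\sqrt{m'}$ have nonincreasing positions.

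In the first case, give $V\times V$ the cost $c_1(x,x')+c_2(y,y')$, with a unit prize at $(x,y)$ whenever $\{x,y\}\in H'$. These edges then lie on a walk from $(s_1,s_2)$ to $(t_1,t_2)$ of cost at most $L_1+L_2$. Fact 1 finds a walk within this budget with prize $\sqrt{m'}/\tilde O(1)$. Each of its two projections has $c_i$-cost at least $L_i-2$, and hence at most $L_i+2$. In the second case, reverse $c_2$ and exchange $s_2$ with $t_2$.

Both methods count an edge of $H'$ at most twice. The first gives $m'/\tilde O(n^{2/5})$ edges when $m'\ge n^{4/5}$, and the second does so when $m'\le n^{4/5}$. □

We must now join walks for many blocks, and different walks may span the same edges. The next proposition limits this repetition. A *piece* is a walk with at most $24\kappa$ steps, labelled by a set of edges that it spans. For a concatenation of pieces, let $\mu_e$ be the number of labels containing $e$.

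**Proposition 5.2.** *Let $B\le 2n$ be a positive integer. For each fixed $j\ge0$ there is a polynomial-time procedure $\mathcal W_j(s,t,H',m)$ that either fails or returns the following:*

- *an efficiently samplable distribution on $s$–$t$ concatenations of $B^j$ pieces, with labels in $H'$;*
- *the values $x_e=\mathbb E\mu_e$;*
- *an upper bound $\ell$ on the cost of every walk in the support.*

*Its output satisfies*
$$\sum_ex_e\ge\frac{m}{2^j\gamma_0},\qquad x_e\le j+1,\qquad\mathbb E\mu_e^2\le(1+j^2B)\,x_e.\tag{5}$$
*If an $s$–$t$ concatenation $P$ of $B^j$ blocks has $|F(P)\cap H'|\ge m$, then the procedure does not fail, and $\ell\le c(P)$.*

**Proof:** Proposition 5.1 gives $\mathcal W_0$. To obtain $\mathcal W_{j+1}$, start with $x=0$ and perform $B$ rounds of the following steps.

1. Let $U=\{e:x_e\ge1\}$. The target of the round is $0$ if $|U|\ge m/2$, and $\lceil m/2\rceil$ otherwise.
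2. Call $\mathcal W_j(s',t',H'\setminus U,m')$ for all $s',t'\in V$ and all $0\le m'\le n^2$.
3. By dynamic programming, choose a sequence of $B$ successful calls whose endpoints link $s$ to $t$ and whose values $m'$ sum to at least the target. Among these, minimize the sum of the cost bounds. Fail if there is no such sequence.
4. The distribution of the round concatenates independent samples from these calls. Let $x'$ be its vector of expectations, and add $x'/B$ to $x$.

Return the uniform mixture of the $B$ rounds, with the largest of their cost bounds. Its vector of expectations is $x$.

Suppose that $P$ is as in the statement, and divide it into $B$ parts $P_i$ of $B^j$ blocks each. In every round, the numbers $|F(P_i)\cap(H'\setminus U)|$ sum to at least the target. By induction, Step 3 finds a sequence of total bound at most $c(P)$.

It remains to check (5) for $j+1$. If $|U|\ge m/2$ in some round, then $\sum_ex_e\ge m/2$. Otherwise every round has $\sum_ex'_e\ge m/(2^{j+1}\gamma_0)$. This proves the first inequality.

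A coordinate $x_e$ grows only in rounds that start with $x_e<1$, and then by at most $j+1$. This proves the second inequality.

Within a round, independence and the bound $x'_e\le B(j+1)$ give
$$\mathbb E\mu_e^2\le(1+j^2B)x'_e+(x'_e)^2\le\big(1+(j+1)^2B\big)x'_e.$$
Averaging over the rounds proves the third inequality. Each level makes polynomially many calls to the level below, so the running time is polynomial for fixed $j$. □

**Theorem 5.1.** *For the budgeted QSTSP with nonnegative rewards and possibly asymmetric costs obeying the triangle inequality, a randomized polynomial-time algorithm finds an admissible cycle of cost at most $L$ and expected reward at least $\mathrm{OPT}/O(n^{2/5+\varepsilon})$.*

**Proof:** We apply Proposition 2.1. Let $C^*$ be an admissible cycle of cost at most $L$ that spans $M>0$ edges of $H$. Write it as a closed walk from a node $v$, listing each node twice in succession. Pad it with stationary steps so that the number $K$ of steps is a power of two, with $K\le4b$.

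Each spanned edge or loop can be assigned two distinct positions in $\{0,\ldots,K-1\}$. Classify it by the highest binary digit in which these positions differ. Let $\kappa$ be the place value of the digit with the largest class. Dividing the walk into $N=K/(2\kappa)$ blocks gives a concatenation $P$ with $|F(P)|\ge M/\log_2K$.

Put $h=\lceil2/\varepsilon\rceil$ and $B=\lceil N^{1/h}\rceil=O(n^{\varepsilon/2})$. Append stationary blocks until there are $B^h\le2^hN$ blocks. Guess $v$, $\kappa$, $N$ and $m=|F(P)|$, and call $\mathcal W_h(v,v,H,m)$. Sample a walk from every output with $\ell\le L$. The correct guess gives such an output.

The sampled walk has at most $24\kappa B^h=O(b)$ steps. By Cauchy–Schwarz and (5), every $e$ with $x_e>0$ satisfies
$$\Pr[\mu_e\ge1]\ge\frac{x_e^2}{\mathbb E\mu_e^2}\ge\frac{x_e}{1+h^2B}.$$
The expected number of distinct edges spanned is thus at least $m/(2^h\gamma_0(1+h^2B))$. This is $M/\tilde O(n^{2/5+\varepsilon/2})$. □

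**Corollary 5.1.** *For the QSTSP with nonnegative rewards and the triangle inequality, a randomized polynomial-time algorithm finds an admissible cycle whose expected profit is at least $R(C^*)/\gamma-c(C^*)$ for every admissible cycle $C^*$. Here $\gamma=\tilde O(n^{1/3})$ for symmetric costs, and $\gamma=O(n^{2/5+\varepsilon})$ in general.*

**Proof:** Run the algorithm of Theorem 4.1 or Theorem 5.1, with ratio $\gamma'$ say, for $L=0,1,2,4,\ldots$, until $L$ exceeds the sum of all costs. Return the most profitable cycle found, or the empty cycle if that is better.

One of these budgets satisfies $c(C^*)\le L\le2c(C^*)$. The expected profit is therefore at least
$$\max\{0,\;R(C^*)/\gamma'-4c(C^*)\}\ge R(C^*)/(4\gamma')-c(C^*).\qquad\square$$

## 6. Low-degree barriers

We start from a planted dense subgraph instance and make many copies of each node. Without travel costs, any solution could gain from the copies. We scatter the copies in a tree so that many of them can be visited cheaply in the planted instance, but not in the unplanted one.

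Let $\delta\le1/10$ be the reciprocal of a fixed integer. Let $t$ tend to infinity through values for which $g=t^\delta$ is a power of two. Take $Z\in\{t^3,t^5\}$ and an integer $b$ with $tZ\le b\le Z^2$. Put
$$\tau=t/g,\qquad 2^h=Z/t,\qquad D=Z^2/b.$$
The symbol $\lesssim$ hides a fixed power of $\log t$.

**The tree.** A left root and a right root are joined by a *central edge* of length $1$. Below each root lie $\tau$ *branches*. A branch consists of $t$ children of the root, at level $0$, each the top of a complete $4$-ary tree of depth $h$. The edge above a level-$j$ vertex has length $1/(t^22^j)$.

**The nodes.** Each side has $Z^2$ *types*, and each type has one node in every branch on its side. This node hangs by an edge of length $1/(tZ)$ from a level-$h$ vertex of the branch, called its *address*. The number of nodes is $n=2\tau Z^2\le tZ^2$, and costs are tree distances.

**The rewards.** There is a bipartite graph $G$ between the left and right types. Two nodes have reward $1$ if their types are adjacent in $G$. All other rewards are zero.

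**The null distribution $\mathbb Q$.** Each address is uniform in its branch, and each possible edge of $G$ is present with probability $p=1/b$. All choices are independent.

**The planted distribution $\mathbb P$.** Each type is independently *special* with probability $\pi=1/(gZ)$. Mark all level-$0$ vertices, and recursively mark two uniformly chosen children of every marked vertex above level $h$. A node of special type receives a uniformly random marked address in its branch. Two special types on opposite sides are adjacent with probability $q=1/(g\sqrt b)$. Everything else is as under $\mathbb Q$. Given the special types and the marks, all choices are independent.

**Proposition 6.1.** *Under $\mathbb P$, with probability $1-o(1)$, some admissible cycle has cost at most $L=4h+8$ and reward at least $M=t^2Z^2/(8g^5\sqrt b)$.*

**Proof:** By Chernoff's bound, each side has between $Z/(2g)$ and $2Z/g$ special types, and these types span at least $\frac q2(Z/2g)^2$ edges of $G$. Their nodes number at most $4tZ/g^2\le tZ\le b$. Each edge gives reward $\tau^2$, for a total of at least $M$.

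On each side, the edges above the marked vertices of any one level have total length at most $1$. The special nodes thus lie on a subtree of length at most $1+2(h+1)+1$. Doubling it gives the cycle. □

**Proposition 6.2.** *Under $\mathbb Q$, the following holds with probability $1-o(1)$. If a set of at most $b$ nodes lies on a subtree of length $\ell$ containing the central edge, then its reward is*
$$\lesssim b+\min\{tb,\;\ell^2t^3\sqrt D\}.\tag{6}$$

**Proof:** We first record three estimates, with $K=O(\log t)$. They hold simultaneously for all sets $A,A'$ of types on opposite sides, all levels $j$, and all sets $J$ of level-$j$ vertices on one side.

(i) We have $e_G(A,A')\le K(p|A||A'|+|A|+|A'|)$, and every degree in $G$ is at most $KD$.

(ii) If $J$ is on the side of $A$, at most $K\big(|A||J|/(t4^j)+|A|+|J|\big)$ nodes with types in $A$ lie below $J$.

(iii) If $J$ is on the other side, at most $K\big(D|A||J|/(t4^j)+|A|+|J|\big)$ edges of $G$ join $A$ to types that have a node below $J$.

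To prove these, recall that a sum $\xi$ of independent indicators satisfies $\Pr[\xi\ge y]\le2^{-y}$ for $y\ge6\,\mathbb E\xi$. There are $t^{O(k)}$ choices of two sets of total size $k$, so a union bound gives (i) and (ii). For (iii), first expose the addresses. With high probability every level-$j$ vertex has $O(Z^2/(t4^j))$ nodes below it, because the mean $Z^2/(t4^j)$ is at least $t$. Then apply the same union bound to the edges of $G$.

Now fix a node set as in the statement, so that $\ell\ge1$. It has at most $\ell tZ$ nodes, and at most $\ell t^22^j$ ancestors at level $j$.

For powers of two $a,a'\le t$, let $A$ consist of the left types whose number of selected nodes lies in $[a,2a)$. Define $A'$ on the right using $a'$. Put $x=|A|$, $x'=|A'|$ and $e=e_G(A,A')$. There are $O(\log^2t)$ pairs $(a,a')$, so it suffices to bound $aa'e$. By symmetry, assume $a\ge a'$.

Since $ax\le b$ and $a'x'\le b$, estimate (i) gives $e\lesssim x+x'$. Hence
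$$aa'e\lesssim ab\le tb.$$
This proves (6) when $a<4K$. Assume from now on that $a\ge4K$. It remains to show that $aa'e\lesssim b+\ell^2t^3\sqrt D$.

We claim that
$$a^2x\lesssim\ell^2t^3.\tag{7}$$
Choose the least $j$ with $2^j\ge4K\ell t/a$. If $j\le h$, apply (ii) to the left ancestors at level $j$. This gives
$$ax\le K\big(x\ell t2^{-j}+x+\ell t^22^j\big)\le\frac{ax}{2}+\frac{8K^2\ell^2t^3}{a},$$
and (7) follows. If $j>h$, then $a<4K\ell t^2/Z$. Multiplying this by $ax\le\ell tZ$ again gives (7).

Suppose first that $a'\ge4K$. Then (7) holds for $a',x'$ as well. By (i), we have both $e\lesssim\max\{x,x'\}$ and $e\lesssim D\min\{x,x'\}$. Thus $e\lesssim\sqrt{Dxx'}$, and $aa'e\lesssim\ell^2t^3\sqrt D$.

Suppose next that $a'<4K$. Put $y=\sqrt{xD/t}$. We claim that
$$e\lesssim x+\ell t^2y.\tag{8}$$

- If $y<1$, then $e\lesssim xD=ty^2\le ty$.
- If $y>Z/t$, then $e\lesssim x+x'\le\ell tZ\le\ell t^2y$.
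- Otherwise choose $j\le h$ with $y\le2^j<2y$, and apply (iii) to the right ancestors at level $j$. This gives $e\lesssim\ell txD2^{-j}+x+\ell t^22^j\lesssim x+\ell t^2y$.

Finally, (7) and (8) give
$$aa'e\lesssim ax+\ell t^{3/2}\sqrt D\cdot a\sqrt x\lesssim b+\ell^2t^3\sqrt D.\qquad\square$$

**Proposition 6.3.** *Every polynomial $f$ of degree at most $g/(4h+2)$ in the costs and rewards satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le O(1/g)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

**Proof:** Call the addresses and the edge indicators *variables*. An address involves one type, and an edge indicator involves two. Let $\Theta$ denote the special types and the marks.

Given $\Theta$, a variable $\xi$ has density $1+u_\xi^\Theta$ with respect to its law under $\mathbb Q$. The function $u_\xi^\Theta$ has mean zero, and it vanishes unless all types involved in $\xi$ are special. The likelihood ratio is therefore
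$$\frac{d\mathbb P}{d\mathbb Q}=\sum_I\mathcal L_I,\qquad\mathcal L_I=\mathbb E_\Theta\prod_{\xi\in I}u_\xi^\Theta,$$
where $I$ ranges over sets of variables. The terms are orthogonal in $L^2(\mathbb Q)$.

A cost or reward depends only on variables within a set of at most two types. Hence $f$ is orthogonal to $\mathcal L_I$ whenever $I$ involves more than $k_0=g/(2h+1)$ types. By Cauchy–Schwarz, it suffices to show that $\sum_I\|\mathcal L_I\|^2=O(1/g^2)$, where the sum is over nonempty $I$ involving at most $k_0$ types.

Fix a set $A$ of $a$ left and $a'$ right types, with $k=a+a'\le k_0$. Let $\mathcal L^A$ be the likelihood ratio of the variables within $A$, given that all of $A$ is special. If $I$ involves exactly the types in $A$, then $\mathcal L_I$ is $\pi^k$ times the corresponding orthogonal component of $\mathcal L^A$. These sets $I$ thus contribute at most $\pi^{2k}\|\mathcal L^A\|^2$.

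Let $P$ and $P'$ be the marked addresses of one branch in two independent markings. Each consists of $t2^h$ of the $t4^h$ addresses. The two address densities therefore have inner product $\omega=|P\cap P'|/t$. By independence,
$$\|\mathcal L^A\|^2=(1+\chi)^{aa'}(\mathbb E\omega^a)^\tau(\mathbb E\omega^{a'})^\tau,\qquad\chi=\frac{(q-p)^2}{p(1-p)}\le\frac1g.$$

The number $|P\cap P'|$ is the size of generation $h$ of a branching process with $t$ ancestors. Its offspring number $\nu$ lies in $\{0,1,2\}$ and has mean $1$. Hoeffding's lemma gives $\mathbb E\exp(\theta\nu)\le\exp(\theta+\theta^2/2)$. Conditioning on successive generations, we obtain for $\theta\ge0$
$$\mathbb E\exp(\theta|P\cap P'|)\le\exp(t\theta_h),\qquad\theta_0=\theta,\quad\theta_{i+1}=\theta_i+\theta_i^2/2.$$
If $2h\theta\le1$, induction gives $\theta_i\le\theta+2i\theta^2\le2\theta$ for $i\le h$. Taking $\theta=a/t$ and using $\omega\le\exp(\omega-1)$, we get $\mathbb E\omega^a\le\exp(2ha^2/t)$.

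It follows that $\|\mathcal L^A\|^2\le\exp((2h+1)k^2/g)\le3^k$. There are at most $(2Z^2)^k$ sets $A$ of size $k$. The required sum is thus at most
$$\sum_{k\ge1}(6Z^2\pi^2)^k=\sum_{k\ge1}(6/g^2)^k=O(1/g^2).\qquad\square$$

**Theorem 6.1.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. For each of (a)–(c) and infinitely many $n$, there are distributions $\mathbb P$ and $\mathbb Q$ on $n$-node instances, with tree metric costs and $0/1$ pair rewards, such that*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}$$
*uniformly over polynomials $f$ of degree at most $n^\eta$ in the costs and rewards. The parameters $b,L,M,k$ are common to both distributions, and the following statements hold with probability $1-o(1)$.*

*(a) Budgeted QSTSP. Under $\mathbb P$, some admissible cycle of cost at most $L$ has reward at least $M$. Under $\mathbb Q$, every admissible cycle of cost at most $2L$ has reward at most $M/n^{2/7-\varepsilon}$.*

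*(b) QSTSP. Under $\mathbb P$, some admissible cycle has $R(C)>n^{3/11-\varepsilon}c(C)$. Under $\mathbb Q$, no admissible cycle has positive profit.*

*(c) Steiner $k$-forest, with the rewarded pairs as demands. The optimum is at most $L$ under $\mathbb P$, and at least $n^{2/11-\varepsilon}L$ under $\mathbb Q$.*

**Proof:** Take $\delta\le\varepsilon$ and $\eta=\delta/12$. Since $n\le t^{11}$, the statement about polynomials follows from Proposition 6.3. Take $L$ and $M$ from Proposition 6.1.

A cycle $C$ with positive reward visits both sides. Its nodes therefore lie on a subtree of length at most $c(C)$ containing the central edge, and (6) applies.

(a) Let $Z=t^3$ and $b=t^4$. Then $n\le t^7$, $D=t^2$ and $M=t^6/(8g^5)$. For $\ell\le2L$, the bound (6) is $\lesssim t^4$. For large $t$, the gap is at least $t^{2-6\delta}\ge n^{2/7-\varepsilon}$.

(b) Let $Z=t^5$ and $b=t^6$. Then $n\le t^{11}$, $D=t^4$ and $M=t^9/(8g^5)$. Since $\min\{t^7,\ell^2t^5\}\le\ell t^6$, the bound (6) is at most $K'\ell t^6$ for some $K'\lesssim1$. Multiply all costs by $K't^6$. Under $\mathbb Q$, no admissible cycle then has positive profit. Under $\mathbb P$, the ratio of reward to cost is at least $M/(K't^6L)>t^{3-6\delta}\ge n^{3/11-\varepsilon}$.

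(c) Let $Z=t^5$ and $b=t^8/g^4$. Then $n\le t^{11}$, $D=t^2g^4$ and $M=t^8/(8g^3)$. Put $k=M$. Under $\mathbb P$, the optimum is at most $L$.

Under $\mathbb Q$, consider a forest of cost at most $t^2/g^4$. Each component that connects a demand crosses the central edge. Together these components lie on a subtree of length $\ell\le t^2/g^4$, which has at most $\ell tZ\le b$ nodes. By (6), they connect $\lesssim t^8/g^4$ demands, which is fewer than $k$ for large $t$. The gap is at least $t^2/(g^4L)\ge n^{2/11-\varepsilon}$. □

## 7. Conclusion

With nonnegative rewards and the triangle inequality, the budgeted QSTSP can be approximated within $O(n^{2/5+\varepsilon})$. For symmetric costs and a slightly relaxed budget the ratio is $\tilde O(n^{1/3})$. Both ratios also apply to the reward term of the profit objective. The low-degree barriers give evidence that the interaction of the circuit and knapsack parts costs a polynomial factor beyond the $n^{1/4}$ of the QKP, already on tree metrics.

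The bounds do not meet. For symmetric costs and a relaxed budget, the algorithm has exponent $1/3$ and the barrier has exponent $2/7$. We leave open which of these can be moved, whether a hard budget needs a larger exponent, and whether the barriers follow from a standard hardness assumption.
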